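\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\C}{\mathcal C}
\newcommand{\U}{\mathcal U}
\newcommand{\tx}{\tilde x}
\DeclareMathOperator{\aco}{absconv}
\newtheorem{thm}{Theorem}
\newtheorem{mydef}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\title{\bf Necessary and Sufficient Conditions for the Consistency of Neural Network Sieves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Overfitting in a neural network can be controlled through the number $r$ of hidden units or through the total weight $V$. Shen and Lin proved that penalized least squares over networks with one hidden layer is consistent when both grow slowly. We determine how far their growth conditions can be relaxed. In dimension $d\ge2$, for a design with a regular density, their estimators are consistent for every vanishing regularization parameter if and only if
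\[
r_n\log\Big(1+\frac{V_n^s\wedge n^2}{r_n}\Big)=o(n),
\]
where $s=2d/(d+1)$ for tanh and $s=2d/(d+3)$ for ReLU. For tanh we assume that $\log V_n$ grows at most polynomially and that inner weights of size $n^\kappa$ are allowed for some $\kappa>1/d$. We also find the metric entropy, the local Gaussian complexity and the minimax risk of both sieves up to constant factors, jointly in $r$ and $V$. The two constraints together can give a strictly faster rate than either gives alone.
\end{abstract}

\section{Introduction}
A large neural network can fit noise, so its size is usually restricted and its parameters are penalized. The method of sieves relaxes the restrictions as the sample size $n$ grows. This raises the question of how quickly they can be relaxed without losing consistency.

The classical answers count parameters. White \cite{white} and Lugosi and Zeger \cite{lz} proved consistency for sigmoid networks, and rates were obtained by Barron \cite{barron}, Chen and White \cite{cw} and Shen et al.\ \cite{sjsl}. Shen and Lin \cite{sl} treated penalized estimators. For $r_n$ tanh units with output weights of $\ell_1$-norm at most $V_n$, they obtain consistency in the empirical norm when $r_nV_n^2\log(r_nV_n)=o(n)$. For $r_n$ ReLU units of weight at most $M_n$ each, so that $V_n=r_nM_n$, their condition is $r_n^3M_n^2\log r_n=o(n)$. Counting parameters bounds the entropy at scale $u$ by about $r\log(V/u)$. For a fixed ReLU architecture, recent refinements match a minimax lower bound up to a logarithm \cite{dsx}.

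A second line of work ignores the width and uses only the weights \cite{bartlett,zx}. After work of Makovoz \cite{makovoz} and Klusowski and Barron \cite{kb}, Siegel and Xu \cite{sx} showed that networks of unlimited width have entropy of order $(V/u)^s$. Parhi and Nowak \cite{pn} and Yang and Zhou \cite{yz} obtained the corresponding regression rates for ReLU up to logarithms. The best upper bound that these two lines give is the smaller of $r\log(V/u)$ and $(V/u)^s$.

We show that this minimum is not sharp. The entropy has exact order
\[
r\log\big(1+(V/u)^s/r\big).
\]
The lower bound holds inside small balls and on a random sample. It therefore yields the necessary and sufficient condition in the abstract. It also shows that the minimax risk, which least squares attains, has exact order
\[
1\wedge\frac rn\log\Big(1+\frac{(nV^2)^{s/(2+s)}\wedge n^2}{r}\Big).
\]
This differs from linear regression with an incoherent design, where the rate over the intersection of an $\ell_0$-ball and an $\ell_1$-ball is the smaller of the two separate rates \cite{rt}.

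The upper bound adapts the multiscale use of Maurey's lemma in \cite{ckp,sx}. The new step is to pay for the positions of the $r$ units only once across all intermediate scales. The lower bound starts from nearly orthogonal ridge functions, an idea of \cite{makovoz,sx}. From them we build a code of narrow networks that remains separated on the sample, even when there are far more ridge functions than observations.

Section 2 contains two general lemmas on penalized least squares. Section 3 studies the tanh and ReLU sieves and proves the main theorems. Section 4 works out examples, and Section 5 lists what remains open.

\section{Two-Sided Bounds for Penalized Least Squares}
We observe $Y_i=f_0(X_i)+\epsilon_i$ for $i\le n$, where $f_0$ is continuous. The $X_i$ are i.i.d.\ from a law $P$ on a compact set $\mathcal X\subset[-1,1]^d$, with $d\ge2$. We assume that $P$ has a bounded density which is bounded away from zero on some ball. The errors are i.i.d.\ and independent of the design, with mean zero and finite positive variance.

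Write $P_n$ for the empirical measure, $\ip{\cdot}{\cdot}$ and $\norm{\cdot}_n$ for its inner product and norm, and $\norm{\cdot}$ for the norm of $L_2(P)$. Given a class $\F_n$, a penalty $J_n\ge0$ and numbers $\lambda_n,\eta_n\ge0$, let $\hat f_n\in\F_n$ be any estimator with
\begin{equation}\label{est}
\|Y-\hat f_n\|_n^2+\lambda_nJ_n(\hat f_n)\le\inf_{f\in\F_n}\big\{\norm{Y-f}_n^2+\lambda_nJ_n(f)\big\}+\eta_n .
\end{equation}
For a class $\A$ and a standard Gaussian vector $\zeta$, put
\[
\A[R]=\{f\in\A:\norm f_n\le R\},\qquad Z(\A)=\sup_{f\in\A}\ip\epsilon f,\qquad W(\A)=E\sup_{f\in\A}\ip\zeta f .
\]
Expectations involving $\epsilon$ or $\zeta$ are conditional on the design. The logarithm of the $u$-covering number of $\A$ in $L_2(Q)$ is $H(u,\A,Q)$.

The two lemmas below are standard in substance. The first reads the basic inequality of \cite{sl} in both directions.

\begin{lemma}[Basic Inequalities]\label{basic}
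Let $\D\supset\F_n-\F_n$ be star-shaped about $0$. For all $f\in\F_n$ and $R>0$,
\begin{align}
\|\hat f_n-f_0\|_n^2&\le4\norm{f-f_0}_n^2+2R^2+8Z(\D[R])^2/R^2+2\lambda_nJ_n(f)+2\eta_n,\label{up}\\
2\ip\epsilon{\hat f_n-f_0}&\ge2\ip\epsilon{f-f_0}-\norm{f-f_0}_n^2-\lambda_nJ_n(f)-\eta_n.\label{down}
\end{align}
\end{lemma}

\begin{proof}
Expanding (\ref{est}) and dropping $J_n(\hat f_n)$ gives
\[
\|\hat f_n-f_0\|_n^2\le\norm{f-f_0}_n^2+2\ip\epsilon{\hat f_n-f}+\lambda_nJ_n(f)+\eta_n .
\]
The left side is nonnegative, which proves (\ref{down}). Since $\D$ is star-shaped,
\begin{equation}\label{star}
\ip\epsilon g\le(R+\norm g_n)\,Z(\D[R])/R\qquad(g\in\D).
\end{equation}
Apply this to $g=\hat f_n-f$. The triangle inequality and the arithmetic--geometric mean inequality then give (\ref{up}).
\end{proof}

\begin{lemma}[Change of Multipliers]\label{mult}
For every $\delta>0$ there is $\delta'>0$, depending only on $\delta$ and the error law, with the following property. If $\A=-\A=\A[1]$ and one of $W(\A)$ and $EZ(\A)$ is at most $\delta'$, then the other is at most $\delta$.
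\end{lemma}

\begin{proof}
Let $S=E\sup_{\A}\ip\xi f$ for Rademacher signs $\xi_i$. For i.i.d.\ centered variables $e_i$ and any $T>0$,
\[
\tfrac12E|e_1|\,S\le E\sup_{\A}\ip ef\le2TS+2\big(Ee_1^2\mathbb I_{\{|e_1|>T\}}\big)^{1/2}.
\]
Indeed, replacing $e_i$ by $\xi_i|e_i|$ changes the middle term by at most a factor $2$ \cite[Lemma 6.3]{lt}. The left inequality is then Jensen's. For the right one, use the contraction principle where $|e_i|\le T$ and Cauchy--Schwarz elsewhere. Apply the display to $e=\epsilon$ and $e=\zeta$ with $T$ large.
\end{proof}

\section{Neural networks}
Let $\tx=(x,1)$. We write $\F$ for either sieve of \cite{sl}. The tanh sieve is
\[
\Big\{\alpha_0+\sum_{j=1}^r\alpha_j\tanh(\gamma_j^T\tx):\ \sum_{j=0}^r|\alpha_j|\le V,\ |\gamma_j|_1\le M\Big\}.
\]
Its penalty $J_n(f)$ is the least $\ell_1$-norm of an admissible parameter vector representing $f$. The ReLU sieve is
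\[
\Big\{\sum_{j=1}^r\alpha_j(\gamma_j^T\tx)_+:\ \alpha_j=\pm1,\ |\gamma_j|_1\le M\Big\},\qquad V:=rM .
\]
Its penalty is $J_n(f)=n^{-1}\sum_i|\nabla f(X_i)|_1$, which is at most $\sum_j|\gamma_j|_1\le V$.

Let $\sigma$ be the activation, with $k=0$ for tanh and $k=1$ for ReLU. Put $b=k+1/2$ and $s=2d/(d+2b)$, so that $1/s=1/2+b/d$. Define
\[
\Phi(r,y)=r\log(1+y/r),\qquad\Psi(R)=n\wedge\Phi\big(r,(V/R)^s\wedge n^2\big).
\]
The function $\Phi$ increases in each argument, and multiplying one argument by $t\ge1$ multiplies $\Phi$ by at most $t$. Also $(r\wedge y)\log2\le\Phi(r,y)\le y$.

For tanh only, our statistical results assume that
\begin{equation}\label{T}
\log V\le n^\beta\quad\text{and}\quad M\ge n^\kappa\qquad\text{for fixed }\beta>0,\ \kappa>1/d .
\end{equation}
Upper bounds use only the first inequality and lower bounds only the second. We may take $\kappa<1$. Constants $c,C$, and those implied by $\asymp$, depend only on $d,P,\beta,\kappa$. The sample size is assumed large in terms of these.

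For upper bounds we use the set of units
\[
\U=\{\tanh(\gamma^T\tx):\gamma\in\mathbb R^{d+1}\}\cup\{1\}\qquad\text{or}\qquad\U=\{(\omega^T\tx)_+:|\omega|_\infty=1\}.
\]
Let $\Sigma(r,V)$ consist of the combinations of at most $r$ units whose coefficients have $\ell_1$-norm at most $V$. Then $\F\subset\Sigma(r+1,V)$, and $\D=\Sigma(2r+2,2V)$ satisfies the hypothesis of Lemma \ref{basic}.

Call a probability measure $Q$ on $[-1,1]^d$ \emph{$h_0$-regular} if
\[
Q(|\omega^T\tx|\le h)\le Ch\qquad\text{whenever }|\omega|_\infty=1\text{ and }h\ge h_0 .
\]
The law $P$ is $0$-regular. Indeed, if $h\le1/2$ and the slab meets the cube, then the first $d$ coordinates of $\omega$ have $\ell_1$-norm at least $1/2$. By the relative Vapnik--Chervonenkis inequality \cite[Theorem 5.1]{bbl}, with probability at least $1-1/n$ all slabs $S$ satisfy $P_n(S)\le2P(S)+C(\log n)/n$. On this event, denoted $\Omega_n$, the measure $P_n$ is $n^{-3/4}$-regular.

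\begin{mydef}
A \emph{system of nets} for an $h_0$-regular $Q$ consists of sets $G_j\subset\U$ and maps $T_j$, for all integers $j\ge0$ with $2^{-j}\ge h_0$, such that:
\begin{enumerate}
\item $|G_j|\le C2^{jd}$;
\item for $g\in\U$, $T_jg$ is a convex combination of elements of $G_j$, and $\norm{g-T_jg}_{L_2(Q)}\le C2^{-jb}$;
\item when the maps are applied term by term, $T_jT_{j+1}\cdots T_lg$ involves at most $2^d$ elements of $G_j$, for every $l\ge j$.
\end{enumerate}
\end{mydef}

\subsection{Networks with tanh activation}
A tanh unit has $d+1$ parameters, but the slope does not increase the order of the covering number.

\begin{lemma}\label{tanhnet}
The tanh units have a system of nets for every $h_0$-regular $Q$.
\end{lemma}

\begin{proof}
Let $h=2^{-j}\ge h_0$. It suffices to find a $C\sqrt h$-net $G_j\ni1$ of size $Ch^{-d}$, and to let $T_jg$ be a nearest point. Write $g_{w,\omega}=\tanh(w\,\omega^T\tx)$ with $w\ge0$ and $|\omega|_\infty=1$. For $1\le w\le1/h$, regularity gives
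\begin{equation}\label{exp}
\int e^{-w|\omega^T\tx|}\,dQ\le\sum_{l\ge0}e^{-l}\,C(l+1)/w\le C/w .
\end{equation}
If $w\ge1/h$, then $|g_{w,\omega}-g_{1/h,\omega}|\le2e^{-2|\omega^T\tx|/h}$, which has norm at most $C\sqrt h$. So we need only cover $w\le1/h$. The units with $w\le1$ are covered by a parameter grid with $Ch^{-(d+1)/2}\le Ch^{-d}$ points.

Now let $w\in[w_0,2w_0]$, where $1\le w_0\le1/(2h)$ is a power of two, and let $\omega$ range over one face of the cube. By (\ref{exp}) and the exponential decay of $\tanh'$,
\[
\norm{\partial_wg_{w,\omega}}_{L_2(Q)}\le Cw_0^{-3/2},\qquad\norm{\partial_{\omega_i}g_{w,\omega}}_{L_2(Q)}\le Cw_0^{1/2}.
\]
Use spacing $h^{1/2}w_0^{3/2}$ in $w$ and spacing $(h/w_0)^{1/2}$ in $\omega$. This takes at most $Cw_0^{(d-1)/2}h^{-(d+1)/2}$ points. Since $d\ge2$, the sum over $w_0$ is at most $Ch^{-d}$.
\end{proof}

\subsection{Networks with ReLU activation}
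For ReLU we interpolate in the parameter, as in \cite{sx}.

\begin{lemma}\label{relunet}
The ReLU units have a system of nets for every $h_0$-regular $Q$.
\end{lemma}

\begin{proof}
Divide the faces of $[-1,1]^{d+1}$ into dyadic cells of side $h=2^{-j}$, and let $G_j$ be the units at the vertices. Write $\omega=\sum_vp_vv$, using the multilinear interpolation weights of a cell containing $\omega$. Set $T_j(\omega^T\tx)_+=\sum_vp_v(v^T\tx)_+$.

Since $|v^T\tx-\omega^T\tx|\le dh$, the error is at most $dh$, and it vanishes where $|\omega^T\tx|>dh$. Its squared norm is therefore at most $Ch^3$. The cells are nested and the weights agree on common faces. Hence $T_j\cdots T_lg$ uses only vertices of one cell of level $j$.
\end{proof}

\subsection{Upper bounds for both activations}
We use Maurey's lemma \cite{pisier} in the following form. Let $E$ consist of at most $N$ vectors of norm at most $\delta$ in a Hilbert space, and let $t>0$. Then its absolutely convex hull $\aco E$ has a cover of radius $2\delta/\sqrt t$ and log-cardinality at most
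\begin{equation}\label{maurey}
C\min\{t\log(2+N/t),\ N\log(2+t/N)\}.
\end{equation}
For $t<1$ the cover is $\{0\}$. Otherwise it consists of the averages of $\lfloor t\rfloor$ elements of $E\cup(-E)\cup\{0\}$, of which there are at most $\binom{2|E|+\lfloor t\rfloor}{\lfloor t\rfloor}$.

\begin{prop}\label{entropy}
Let $Q=P$, or let $Q=P_n$ on $\Omega_n$. For all $r\ge1$ and $0<u\le V$,
\[
H(u,\Sigma(r,V),Q)\le C\,\Phi\big(r,(V/u)^s\big).
\]
\end{prop}

\begin{proof}
Take $V=1$ and put $y=u^{-s}\ge1$. By the scaling property of $\Phi$, a cover of radius $Cu$ suffices. If $Q=P_n$, Carath\'eodory's theorem lets us assume $r\le n+1$.

The class $\U$ is bounded and VC-subgraph, so $H(u,\U,Q)\le C\log(2/u)$ \cite[Theorem 2.6.7]{vw}. Covering each unit, and covering the coefficient vector in $\ell_1$, gives
\begin{equation}\label{crude}
H(u,\Sigma(r,1),Q)\le Cr\log(2/u).
\end{equation}
Let $\nu=1/(4d+4)$. If $y\ge r^{1+\nu}$, then $y/r\ge y^{\nu/(1+\nu)}$ and (\ref{crude}) proves the claim. So assume $y<r^{1+\nu}$.

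Put $m=\lceil r\wedge y\rceil$ and $A=1\vee(y/r)$. Then $mA\ge y$ and $m\log(2A)\le C\Phi(r,y)$. Let $j_0\le j_1$ be the least integers with $2^{j_0d}\ge m$ and $2^{j_1d}\ge mA^{d+1}$. Since $1/s=1/2+b/d\le(d+1)b/d$,
\begin{equation}\label{levels}
2^{-j_0b}(mA^{2/s})^{-1/2}\le u,\qquad2^{-j_1b}m^{-1/2}\le u .
\end{equation}
For $Q=P$, choose $j_2>j_1$ with $2^{-j_2b}\le u$. For $Q=P_n$, let $j_2$ be the largest integer with $2^{j_2}\le n^{3/4}$. In that case $2^{j_1d}\le Cn^{5/4}$ and $2^{j_2d}\ge cn^{3/2}$, so $j_2-j_1\ge c\log n$.

Take the nets of Lemma \ref{tanhnet} or \ref{relunet}. For $f\in\Sigma(r,1)$ define
\[
f^{(j_2)}=T_{j_2}f,\qquad f^{(j)}=T_jf^{(j+1)}\quad(0\le j<j_2),\qquad f^{(-1)}=0 .
\]
Each $f^{(j)}$ with $j\ge0$ lies in $\aco G_j$ and has at most $2^dr$ terms. Moreover $f^{(j)}-f^{(j-1)}\in\aco E_j$, where $E_0=G_0$ and $E_j=\{g-T_{j-1}g:g\in G_j\}$. Elements of $E_j$ have norm at most $C2^{-jb}$. We cover four parts of $f$ separately, and call the log-cardinality of a cover its cost.

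\emph{Coarse levels.} For $j=j_0-i$ with $0\le i\le j_0$, we have $|E_j|\le Cm2^{-id}$. Apply (\ref{maurey}) with $t=mA^{2/s}2^{2i(b+1)}$. By (\ref{levels}), the radius is at most $Cu2^{-i}$. The cost is at most $Cm2^{-id}(\log(2A)+i)$.

\emph{Intermediate levels.} We treat $f^{(j_1)}-f^{(j_0)}$ as one block, which is zero if $j_0=j_1$. Let $S\subset G_{j_1}$ be the set of units in $f^{(j_1)}$. Then $|S|\le Cm$, because either $m=r$, or $A=1$ and $|G_{j_1}|\le Cm$. Since $|G_{j_1}|\le CmA^{d+1}$, specifying $S$ costs at most $Cm\log(2A)$. The block lies in
\[
\aco\{g-T_{j_0}\cdots T_{j_1-1}g:g\in S\},
\]
and these generators have norm at most $C2^{-j_0b}$. Applying (\ref{maurey}) with $t=mA^{2/s}$ gives radius $Cu$ at a further cost of $Cm\log(2A)$.

\emph{Fine levels.} For $j=j_1+i\le j_2$ with $i\ge1$, we have $|E_j|\le CmA^{d+1}2^{Ci}$. Apply (\ref{maurey}) with $t=m/i^3$. The radius is at most $Cu\,i^{3/2}2^{-ib}$ and the cost is at most $Cm\,i^{-3}(\log(2A)+i)$.

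\emph{Remainder.} For $Q=P$, the function $f-f^{(j_2)}$ has norm at most $Cu$ and is discarded. For $Q=P_n$, it lies within $u$ of $\aco E$, where $E$ is a $u$-net chosen inside $\{g-T_{j_2}g:g\in\U\}\subset\Sigma(2^d+1,2)$. By (\ref{crude}),
\[
\log|E|\le C\log(2/u)\le C\log n\le C(j_2-j_1).
\]
So $E$ can be treated as one more fine level, with $i=j_2-j_1+1$.

The radii sum to at most $Cu$ and the costs to at most $Cm\log(2A)$.
\end{proof}

When $V$ is very large, the finiteness of the sample gives a better bound. We obtain it by counting sign patterns, as in \cite{bmm}.

\begin{prop}\label{width}
Assume (\ref{T}) for tanh. On $\Omega_n$, for $V\ge1$ and $1/n\le R\le V$,
\[
W(\D[R])\le CR\sqrt{\Psi(R)/n}.
\]
\end{prop}

\begin{proof}
Cauchy--Schwarz gives $W(\D[R])\le R$. We also have $\Phi(r,(V/u)^s)\le(R/u)^s\Phi(r,(V/R)^s)$ for $u\le R$. Since $s<2$, Dudley's entropy integral and Proposition \ref{entropy} give
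\[
W(\D[R])\le CR\sqrt{\Phi(r,(V/R)^s)/n}.
\]
Finally $\Phi(r,n^2)\ge n\wedge(r\log n)$. So it remains to show that $W(\D[R])\le CR\sqrt{(r\log n)/n}$.

Let $\delta=R/\sqrt n$. There is a piecewise polynomial within $\delta/(2V)$ of $\sigma$ on $\mathbb R$, with degree and number of pieces at most $n^C$. For ReLU it is $\sigma$ itself. For tanh, let $D=\lceil C\log(nV)\rceil$, use $\pm1$ outside $[-D,D]$, and use Taylor polynomials of degree $D$ at the midpoints of the unit intervals inside. This works because tanh is bounded and analytic on $|\operatorname{Im}z|\le1$.

Replacing the activation turns $f\in\D[R]$ into a function $\tilde f$ with $|\tilde f-f|\le\delta$ and $|\tilde f(X_i)|\le(n+1)\delta$. Recall that $N$ polynomials of degree at most $q$ in $p$ variables have at most $(8eqN)^p$ sign patterns \cite{warren,gj}. Hence there are at most $n^{Cr}$ ways to assign a piece to every pair of a unit and a sample point. Given an assignment, each $\tilde f(X_i)$ is a polynomial of degree at most $n^C$ in at most $Cr$ parameters. Its comparisons with the multiples of $\delta$ up to $\pm(n+1)\delta$, over all $i$, have at most $n^{Cr}$ outcomes.

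Thus $\D[R]$ contains a $3\delta$-net of size $n^{Cr}$. The Gaussian maximal inequality gives $W(\D[R])\le3\delta+CR\sqrt{(r\log n)/n}$.
\end{proof}

\subsection{Lower bounds for both activations}
Let $\Delta F(z)=F(z+1)-F(z)$. The function $\Delta^{k+1}\sigma$ is continuous, nonzero and exponentially decaying. Let $\chi$ be its convolution with $d$ copies of $\mathbb I_{[-1,0]}$, and put
\[
\psi=\chi^{(d)}=\Delta^{d+k+1}\sigma .
\]
Then $|\psi(z)|+|\chi(z)|\le Ce^{-|z|}$, and $\psi$ is a combination of at most $d+3$ translates of $\sigma$. Also $\psi\ne0$, since $\Delta$ is injective on functions that vanish at infinity.

Fix a ball $B(x_0,3a)$ on which the density of $P$ is bounded below. Let $L\ge1$ and let $h>0$ be small. Take a maximal set $U$ of unit vectors whose pairwise angles have sine at least $Lh$. Define the \emph{atoms}
\[
\psi_{v,t}(x)=h^{-1/2}\psi\Big(\frac{v^T(x-x_0)-t}h\Big),\qquad v\in U,\quad t\in Lh\mathbb Z\cap[-a,a].
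\]
We have $|U|\asymp(Lh)^{1-d}$, and the number of atoms is $N\asymp(Lh)^{-d}$.

\begin{lemma}\label{riesz}
There are constants $L$ and $h_1$ such that, for $h\le h_1$ and all real coefficients,
\[
\Big\|\sum_{v,t}\theta_{v,t}\psi_{v,t}\Big\|^2\ge c\sum_{v,t}\theta_{v,t}^2 .
\]
\end{lemma}

\begin{proof}
Constants in this proof do not depend on $L$. Translate so that $x_0=0$. Take a smooth $0\le\varphi\le1$ supported in $B(0,3a)$ and equal to one on $B(0,2a)$. It suffices to prove the bound in $L_2(\varphi\,dx)$.

Put $F_v(z)=h^{-1/2}\sum_t\theta_{v,t}\psi((z-t)/h)$, and define $K_v$ in the same way from $\chi$. Then $F_v=h^dK_v^{(d)}$. Write $|\theta_v|^2=\sum_t\theta_{v,t}^2$. We have $\int|\psi(z)\psi(z-Lj)|\,dz\le Ce^{-L|j|/2}$, and likewise for $\chi$. So $F_v$ and $K_v$ have $L_2(\mathbb R)$-norm at most $C|\theta_v|$. For large $L$ and small $h$, the same estimate gives
\begin{align*}
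\int F_v(v^Tx)^2\varphi\,dx&\ge c\int_{|z|\le3a/2}F_v^2\\
&\ge c\Big(\int_{|z|\le a/(2h)}\psi^2-Ce^{-L/2}\Big)|\theta_v|^2\ge c'|\theta_v|^2 .
\end{align*}

Let $v\ne v'$ make an angle $\vartheta$, and choose a unit vector $e\perp v'$ with $v^Te=\sin\vartheta$. The function $F_{v'}(v'^Tx)$ is constant in the direction $e$. Integrating by parts $d$ times in that direction gives
\begin{align*}
\Big|\int F_v(v^Tx)F_{v'}(v'^Tx)\varphi\,dx\Big|&=\Big(\frac h{\sin\vartheta}\Big)^d\Big|\int K_v(v^Tx)F_{v'}(v'^Tx)\,\partial_e^d\varphi\,dx\Big|\\
&\le C\Big(\frac h{\sin\vartheta}\Big)^d|\theta_v||\theta_{v'}| .
\end{align*}
For fixed $v$, at most $C2^{i(d-1)}$ vectors $v'$ have $\sin\vartheta\le2^iLh$. Therefore $\sum_{v'\ne v}(h/\sin\vartheta)^d\le CL^{-d}$, and the cross terms total at most $CL^{-d}\sum_v|\theta_v|^2$. Choose $L$ large.
\end{proof}

From now on $L$ is fixed, so $N\asymp h^{-d}$. The \emph{weight} of a network with real output coefficients is $\sum_{j\ge0}|\alpha_j|$ for tanh and $\sum_j|\alpha_j||\gamma_j|_1$ for ReLU.

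\begin{lemma}[A Code of Narrow Networks]\label{code}
Let $h\le h_1$ and $1\le m\le N$. There is a set $\C$ of networks with
\[
\Phi(m,N)/7-1\le\log|\C|\le2\Phi(m,N).
\]
Each has at most $(d+3)m$ units, inner weights $|\gamma_j|_1\le C/h$, and weight at most $Cm^{1/2}h^{-b}\le Ch^{-d/s}$. For distinct $g,g'\in\C$,
\[
\norm g\le C,\qquad\int g^4\,dP\le C\Big(1+\frac1{mh}\Big),\qquad\norm{g-g'}\ge c .
\]
\end{lemma}

\begin{proof}
Choose $m$ disjoint blocks of $B=\lfloor N/m\rfloor$ atoms. A \emph{word} selects one atom and one sign in each block. Its network $g$ is $m^{-1/2}$ times the sum of the selected signed atoms. The bounds on units and weights follow from the definition of $\psi$.

By exponential decay, $\sum\psi_{v,t}(x)^2\le CN$ and $\sum\psi_{v,t}(x)^4\le CN/h$ at every $x$. For a uniformly random word the summands are independent and symmetric, and $mB\ge N/2$. Hence $Eg(x)^2\le C$ and $Eg(x)^4\le C+C/(mh)$. By Markov's inequality, at least half of the $(2B)^m$ words satisfy both moment bounds.

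A Hamming ball of radius $m/8$ contains at most $2^{0.55m}(2B)^{m/8}\le(2B)^{0.68m}$ words. A greedy choice therefore gives at least $\frac12(2B)^{0.32m}$ of the good words at mutual distance greater than $m/8$. Their networks are separated by Lemma \ref{riesz}. Finally, $\Phi(m,N)/2\le m\log(2B)\le2\Phi(m,N)$.
\end{proof}

Put $r_0=4(d+3)$. Call a network \emph{light} if it has at most $r/4$ units, weight at most $V/4$ and, for tanh, $|\gamma_j|_1\le M$. The sum of two light networks belongs to $\F$. This is clear for tanh. For ReLU, split each unit of weight $w$ into $\lceil w/M\rceil$ equal units. This uses at most $r/2+V/(2M)=r$ units, and the remaining ones are set to zero.

\begin{prop}\label{packing}
Let $r\ge r_0$ and $0<R\le V$, and assume (\ref{T}) for tanh. With probability $1-o(1)$, uniformly in $r,V,M,R$, there is a set $\G$ of light networks, depending only on the design, such that
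\[
\log|\G|\ge\log2\vee c\Psi(R),\qquad\norm g_n\le R,\qquad\norm{g-g'}_n\ge cR\quad(g\ne g').
\]
For tanh and $R\le1$, their parameter vectors have $\ell_1$-norm at most $Cn^2$.
\end{prop}

\begin{proof}
If $\Psi(R)$ is below a large constant, use the constant functions $0$ and $R/4$. Otherwise put $y=(V/R)^s\wedge n^{\kappa d}$ and define $h$ by $h^{-d}=c_1y$, with $c_1$ small. Then $n^{-\kappa}\le h\le h_1$ and $N\asymp y$. Also
\[
n\wedge\Phi(r,y)\ge c\Psi(R).
\]
This needs checking only when $y=n^{\kappa d}$. In that case $\Phi(r,y)\ge(\kappa d-1)r\log n$ for $r\le n$, and $\Phi(r,y)\ge n\log2$ for $r>n$.

For a small constant $c_2$, let $m$ be the largest integer with $m\le(r/r_0)\wedge N$ and $\Phi(m,N)\le c_2n$. The value $m=1$ qualifies, because $\Phi(1,N)\le C\log n$. Maximality and $\Phi(m+1,N)\le2\Phi(m,N)$ give $\Phi(m,N)\ge c\Psi(R)$. Take $\C$ from Lemma \ref{code}. If $c_1$ is small enough, $Rg$ is light for every $g\in\C$.

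We next show that $\C$ stays separated on the sample. For a nonnegative function $F$, Chernoff's method and the bound $e^{-z}\le1-z+z^2/2$ for $z\ge0$ give
\[
\mathbb P(P_nF\le PF/2)\le\exp\big(-n(PF)^2/(8PF^2)\big).
\]
For $F=(g-g')^2$ this is at most $\exp(-cn(1\wedge mh))$. There are at most $e^{4\Phi(m,N)}$ pairs, and
\[
\Phi(m,N)\le(c_2n)\wedge(Cm\log n),\qquad nmh\ge mn^{1-\kappa}.
\]
For small $c_2$, all pairs therefore satisfy $\norm{g-g'}_n\ge c$ with probability at least $1-\exp(-cn^{1-\kappa})$.

To control the norms, let $F=|\C|^{-1}\sum_{g\in\C}g^2$. Then $PF\le C$ and $\operatorname{Var}(P_nF)\le C/(nh)=o(1)$. So with probability $1-o(1)$, at least half of the $g\in\C$ have $\norm g_n\le C'$, for a constant $C'\ge1$. Let $\G$ consist of the networks $Rg/C'$ for these $g$. The last assertion follows from $m\le n$ and $1/h\le n$.
\end{proof}

\subsection{Entropy, consistency and risk}
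The upper and lower bounds now match.

\begin{thm}\label{complexity}
Let $\F$ be either sieve, with $r\ge r_0$.
\begin{enumerate}
\item If $0<u\le cV$, and $M\ge(V/u)^{s/d}$ for tanh, then
\[
H(u,\F,P)\asymp r\log\big(1+(V/u)^s/r\big).
\]
\item Let $V\ge1$ and $1/n\le R\le V$, and assume (\ref{T}) for tanh. With probability $1-o(1)$,
\[
W(\F[R])\asymp R\sqrt{\Psi(R)/n}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
The upper bounds are Propositions \ref{entropy} and \ref{width}. For the first lower bound, apply Lemma \ref{code} with $h^{-d}=c_1(V/u)^s$ and $m=\lfloor(r/r_0)\wedge N\rfloor$. For a large constant $C'$, the networks $C'ug$ with $g\in\C$ are more than $2u$ apart. They are light if $c_1$ is small. Moreover $\Phi(m,N)\asymp\Phi(r,(V/u)^s)$, and this is large when $u/V$ is small.

For the second, Proposition \ref{packing} and Sudakov's inequality \cite[Theorem 3.18]{lt} give
\begin{equation}\label{sudakov}
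W(\G)\ge cR\sqrt{\Psi(R)/n},
\end{equation}
and $\G\subset\F[R]$.
\end{proof}

The next theorem gives the exact replacement for the two growth conditions in \cite{sl}.

\begin{thm}\label{main}
Let $\F_n$ be either sieve, with $r_n,V_n,M_n\to\infty$, and assume (\ref{T}) for tanh. Let $\hat f_n$ satisfy (\ref{est}) with $\eta_n\to0$. Consider the condition
\begin{equation}\label{iff}
r_n\log\Big(1+\frac{V_n^s\wedge n^2}{r_n}\Big)=o(n).
\end{equation}
\begin{enumerate}
\item If (\ref{iff}) holds and $\lambda_n\to0$, then $\|\hat f_n-f_0\|_n\to0$ in probability.
\item Suppose (\ref{iff}) fails. Let $\lambda_n=o(n^{-2})$ for tanh, or $\lambda_n=o((r_nM_n)^{-1})$ for ReLU. Then for every continuous $f_0$ and every choice of $\hat f_n$, the error $\|\hat f_n-f_0\|_n$ does not tend to zero in probability.
\end{enumerate}
\end{thm}

\begin{proof}
Condition (\ref{iff}) says that $\Psi(1)=o(n)$. By universal approximation \cite{llps}, for each $\delta>0$ there is a fixed network $f_\delta$ with $\sup_{\mathcal X}|f_\delta-f_0|\le\delta$. For large $n$ it is light, and $J_n(f_\delta)$ is bounded.

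(1) Fix $R\in(0,1)$. Then $\Psi(R)\le R^{-s}\Psi(1)=o(n)$. Proposition \ref{width} and Lemma \ref{mult} give $Z(\D[R])\to0$ in probability. By (\ref{up}) with $f=f_R$,
\[
\|\hat f_n-f_0\|_n^2\le6R^2+o_p(1).
\]
Since $R$ is arbitrary, the claim follows.

(2) Pass to a subsequence on which $\Psi(1)/n$ is bounded below. Take $\G$ from Proposition \ref{packing} with $R=1$, and put $Z=Z(\G\cup-\G)$. By (\ref{sudakov}) and Lemma \ref{mult}, $EZ\ge2t$ for some $t\in(0,1)$ that does not depend on $n$. Also $0\le Z\le\norm\epsilon_n$. The Paley--Zygmund inequality shows that $Z\ge t$ with conditional probability at least $t^2/E\epsilon_1^2$.

On this event, let $g$ attain $Z$ and put $f=f_{t/4}+tg\in\F_n$. Its penalty is $O(n^2)$ for tanh and at most $r_nM_n$ for ReLU, so $\lambda_nJ_n(f)\to0$. Moreover $\norm{f-f_0}_n\le5t/4$ and $\ip\epsilon{f_{t/4}-f_0}=o_p(1)$. Hence (\ref{down}) gives
\[
2\norm\epsilon_n\|\hat f_n-f_0\|_n\ge2t^2-\tfrac{25}{16}t^2-o_p(1)=\tfrac7{16}t^2-o_p(1).
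\]
Since $\norm\epsilon_n^2\to E\epsilon_1^2$ in probability, the estimator is inconsistent.
\end{proof}

The theorems in \cite{sl} bound $\lambda_n$ only from above. Their growth conditions therefore cannot be weakened beyond (\ref{iff}).

For Gaussian errors we can also identify the risk. Define
\[
y_n=(nV^2)^{s/(2+s)}=(nV^2)^{d/(2d+2k+1)},\qquad\rho^2=1\wedge\frac rn\log\Big(1+\frac{y_n\wedge n^2}r\Big).
\]

\begin{thm}\label{risk}
Let the errors be standard normal, let $r\ge r_0$ and $V\ge1$, and assume (\ref{T}) for tanh. Let $\hat f_n$ satisfy (\ref{est}) over $\F$ with $\lambda_n=0$ and $\eta_n\le c_0\rho^2$, where $c_0$ is a small constant. With probability $1-o(1)$ over the design, uniformly in $r,V,M$:
\begin{enumerate}
\item for every $f_0$, $E\|\hat f_n-f_0\|_n^2\le4\inf_{f\in\F}\norm{f-f_0}_n^2+C\rho^2$;
\item for $f_0=0$, $E\|\hat f_n-f_0\|_n^2\ge c\rho^2$;
\item every estimator $\tilde f$ has $\sup_{f_0\in\F}E\|\tilde f-f_0\|_n^2\ge c\rho^2$.
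\end{enumerate}
\end{thm}

\begin{proof}
Note that $(\log2)/n\le\rho^2\le1$. We first show that
\begin{equation}\label{fixed}
n\rho^2\le\Psi(\rho)\le3n\rho^2 .
\end{equation}
We have $(V/\rho)^s=y_n(y_n/(n\rho^2))^{s/2}$ and $n\rho^2\le y_n$. This gives the left inequality, with equality if $\rho=1$ or $y_n\ge n^2$. Otherwise put $z=y_n/r$. Then $n\rho^2=\Phi(r,y_n)$ and $y_n/(n\rho^2)\le2(1+z)$. Hence $1+(V/\rho)^s/r\le1+2z(1+z)\le(1+z)^3$, which gives the right inequality.

Fix $\tau\in(0,1]$ and write $Z_\tau=Z(\D[\tau\rho])$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}Z_\tau\le\tau^2\rho^2/n$. Together with Proposition \ref{width} and (\ref{fixed}), this yields, for large $n$,
\begin{equation}\label{second}
(EZ_\tau^2)^{1/2}\le C\tau^{1-s/2}\rho^2 .
\end{equation}
Part (1) follows from (\ref{up}) with $R=\rho$.

Now take $\G$ from Proposition \ref{packing} with $R=\rho$. By (\ref{sudakov}) and (\ref{fixed}), $W(\G)\ge t\rho^2$ for a constant $t\in(0,1)$. For $f_0=0$, apply (\ref{down}) to the best $f\in t\G$. If $c_0\le t^2/2$, this gives $E\ip\epsilon{\hat f_n}\ge t^2\rho^2/4$. On the other hand, (\ref{star}) and (\ref{second}) give
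\[
E\ip\epsilon{\hat f_n}\le C\tau^{1-s/2}\rho^2+C\tau^{-s/2}\rho\,\big(E\|\hat f_n\|_n^2\big)^{1/2}.
\]
Choosing $\tau$ to be a small constant proves (2).

For (3), use the hypotheses $t'\G\subset\F$, where $t'$ is a small constant. They are $ct'\rho$-separated, and their pairwise Kullback--Leibler divergences are at most $2nt'^2\rho^2\le Ct'^2\log|\G|$. Fano's inequality, or the two-point bound when $|\G|=2$, completes the proof \cite[Theorems 2.2 and 2.5]{tsybakov}.
\end{proof}

\section{Examples}
\subsection{The tanh sieve}
Condition (\ref{iff}) holds for every width exactly when $V_n=o(n^{(d+1)/(2d)})$. It holds for every $V_n$ exactly when $r_n\log n=o(n)$. It also holds in a region where both of these fail. Let
\[
r_n=n/w_n,\qquad V_n=n^{(d+1)/(2d)}e^{v_n},\qquad w_n\to\infty,\quad v_n\ge0 .
\]
Then (\ref{iff}) is equivalent to $v_n\wedge\log n=o(w_n)$. For instance, $r_n\asymp n/\sqrt{\log n}$ and $V_n=n^{(d+1)/(2d)}(\log n)^{100}$ give a consistent estimator. Raising either $r_n$ or $V_n$ to $n$ makes the unpenalized estimator inconsistent.

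The same interaction appears in the risk. For $V=1$ and $r\asymp y_n/\log n$, the rate from the width alone and the rate from the weight alone are both $y_n/n$. By Theorem \ref{risk}, the true risk is smaller by a factor of order $\log n/\log\log n$.

The exponent $1/d$ in (\ref{T}) cannot be lowered. Suppose $M_n\le n^\kappa$ with $\kappa<1/d$, and $V_n$ grows polynomially. The function $z\mapsto\tanh(M_nz)$ is bounded and analytic on $|\operatorname{Im}z|\le1/M_n$. By Bernstein's approximation theorem, every element of $\D$ is within $1/n$ of a polynomial of degree $O(M_n\log n)$. These polynomials form a space of dimension $o(n)$, so $W(\D[1])\to0$. The proof of Theorem \ref{main}(1) then gives consistency at every width.

\subsection{The ReLU sieve}
Here $V_n=r_nM_n$ with $r_n,M_n\to\infty$. In place of $r_n^3M_n^2\log r_n=o(n)$, condition (\ref{iff}) takes the following equivalent forms.
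\begin{center}
\begin{tabular}{ll}
\hline
Dimension & Necessary and sufficient condition\\
\hline
$d=2$ & $r_n\log\big(1+((r_nM_n)^{4/5}\wedge n^2)/r_n\big)=o(n)$\\
$d=3$ & $r_n\log(M_n\wedge n)=o(n)$\\
$d\ge4$ & $r_n\log n=o(n)$\\
\hline
\end{tabular}
\end{center}
For $d\ge4$ the bound $M_n$ has no effect on consistency, however slowly it diverges. For $d=2$ a consistent sieve can have more units than observations.

\section{Conclusion}
The single function $r\log(1+y/r)$ determines the entropy, the consistency and the minimax risk of both sieves of Shen and Lin. Under (\ref{iff}), the regularization parameter need only tend to zero, and the errors need only have finite variance.

Our statistical results concern the empirical norm, as do those in \cite{sl}. Unlike \cite{sl}, we assume $d\ge2$ and a design density. For tanh we do not treat output weights beyond $\exp(n^\beta)$ or the critical range $M_n=n^{1/d+o(1)}$. The inconsistency result concerns weak penalties and does not rule out consistency under a stronger one.

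\end{document}
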